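\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ee}{\mathrm e}
\newcommand{\RF}{\mathrm{RF}}

\title{A sharp threshold for supertree estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how accurate input trees must be for supertree methods to recover a large phylogeny under the exponential error model of Steel and Rodrigo. For the Robinson--Foulds metric the model has an all-or-nothing transition. Every tree on $n$ taxa has a critical value of the accuracy parameter $\beta$. Above it, three input trees suffice, whether they are combined by maximum likelihood or by MRP. Below it, every method needs exponentially many. The largest critical value is $\frac12\log(\gamma n)+o(1)$, for an explicit $\gamma\approx0.92$, and this is also the exact threshold for the statistical consistency of MRP and of the median supertree. We further address Steel and Rodrigo's question of whether one value of $\beta$ makes MRP consistent for all $n$. Such a value exists for the NNI metric, whereas for the Robinson--Foulds, SPR and TBR metrics $\beta$ must grow like $\log n$. The positive result follows from a general criterion, which also covers gene trees generated by the coalescent on long branches.
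\end{abstract}

\maketitle

\section{Introduction}

Supertrees are built when there are too many taxa for a single analysis, so a guarantee for a supertree method ought to say something about large trees. The usual guarantee, statistical consistency, does not. It holds the number $n$ of taxa fixed and lets the number of input trees grow without limit. It leaves open whether the input trees must become more accurate as $n$ increases, and whether the number of them required is remotely attainable.

Steel and Rodrigo (2008) provided a setting in which these questions can be asked. In their model, the probability of an input tree decays exponentially, at rate $\beta$, with its distance from the true tree. They proved that maximum likelihood (ML) is consistent for every $\beta>0$, and that Matrix Representation with Parsimony (MRP; Baum, 1992; Ragan, 1992) can fail on six taxa when $\beta$ is small. They noted that MRP is consistent when $\beta$ is large in relation to $n$, and asked whether a single lower bound on $\beta$ serves for all $n$. The Robinson--Foulds (RF) version of the model has since become the basis of likelihood supertree software (Akanni et al., 2014), and a motivation for RF median supertrees (Bansal et al., 2010; Warnow, 2018).

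The closest earlier work is that of Bryant and Steel (2009). They observed that the normalising constant of the model depends on the shape of the true tree, so that the median supertree need not be the ML supertree. They also found numerically that this dependence matters most in an intermediate range of $\beta$. Ho and Dinh (2021) obtained convergence rates for ML, with branch lengths and with $n$ fixed. For MRP, inconsistency under the coalescent was shown by Wang and Degnan (2011), and effects of input tree shape were documented by Wilkinson et al.\ (2005). We know of no earlier result that locates a threshold in any of these problems as $n$ grows.

In this paper we show that the RF model has just two regimes, separated by a sharp threshold near $\beta=\frac12\log n$. In the first, MRP recovers the true tree from three input trees. In the second, no method can do so from fewer than exponentially many. Thus, outside a vanishing window of $\beta$, the advantage of ML over MRP appears only at sample sizes that are exponential in $n$. We also show that the median supertree can be inconsistent, and we determine, for all four metrics that Steel and Rodrigo mention, whether MRP has a threshold independent of $n$.

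\subsection{Terminology}

All trees are unrooted binary phylogenetic trees, unless obtained by contraction. There are $b(\nu)=(2\nu-5)!!$ such trees on $\nu$ leaves. We write $\Sigma(T)$ for the set of non-trivial splits of $T$, and $T|Y$ for the tree induced on a set $Y$ of leaves. The RF distance is $|\Sigma(T)\triangle\Sigma(T')|$. The NNI, SPR and TBR distances count nearest-neighbour interchanges, subtree prune and regraft moves, and tree bisection and reconnection moves.

Let $l(\chi,S)$ be the parsimony score on $S$ of a two-colouring (or split) $\chi$ of its leaves, and let
$$L(T,S)=\sum_{\sigma\in\Sigma(T)}l(\sigma,S).$$
Given input trees $T^{(1)},\dots,T^{(k)}$ on subsets $X_1,\dots,X_k$ of an $n$-set $X$, an \emph{MRP tree} is a tree $S$ on $X$ that minimises $\sum_iL(T^{(i)},S|X_i)$. A \emph{median supertree} minimises $\sum_i\RF(T^{(i)},S|X_i)$. The true tree is $T_0$. A method is \emph{consistent} if the probability that $T_0$ is its unique optimum tends to $1$ as $k\to\infty$. It is \emph{misleading} if the probability that $T_0$ is an optimum tends to $0$.

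The \emph{clusters} of a set $F$ of interior edges are its connected components, and $|C|$ is the number of edges in a cluster $C$. In the contracted tree $T_0/F$, the cluster $C$ becomes a vertex with $|C|+3$ \emph{branches}, which can be resolved in $(2|C|+1)!!$ ways. A connected set of $m$ edges containing a given edge can be specified by at most $2m+2$ successive yes-or-no decisions about neighbouring edges. Hence
\begin{equation}\label{animals}
\text{at most $4^{m+1}$ connected sets of $m$ edges contain a given edge.}
\end{equation}
A uniformly random tree on $\nu$ leaves contains a given split with sides of sizes $s$ and $\nu-s$ with probability
$$\pi_\nu(s)=b(s+1)\,b(\nu-s+1)/b(\nu),$$
which decreases in $s$ for $s\le \nu/2$.

An interior edge is a \emph{comb edge} if a leaf is attached at each of its ends, and the other two subtrees at its ends each have at least two leaves. It is \emph{deep} if those two subtrees each have at least $n/4$ leaves. Logarithms are natural.

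\section{The exponential model on large trees}

Given a metric $d$, the \emph{exponential model} draws the input trees independently, with
$$\PP[T^{(i)}=T]\ \propto\ \exp\bigl(-\beta_i\,d(T,T_0|X_i)\bigr).$$
The ML supertree is computed with the exact normalising constants. The \emph{covering property} requires that every four taxa lie together in at least a fixed positive proportion of $X_1,\dots,X_k$, for all large $k$. In the \emph{consensus case}, $X_i=X$ and $\beta_i=\beta$ for all $i$.

Let $\beta^*_d(n)$ be the infimum of the numbers $s>0$ such that MRP is consistent for every tree on $n$ taxa, whenever the covering property holds and $\beta_i\ge s$ for all $i$. For $z>0$, put $g_0=z$ and $g_{j+1}=g_j^2+z$, and define
$$\Phi(z)=\lim_{j\to\infty}2^{-j}\log g_j,\qquad \gamma=\sup_{z>0}\frac{2\Phi(z)}{z}.$$
The function $\Phi$ is the Green's function of the Mandelbrot set on the positive real axis. Numerically $\gamma\approx0.92$. Our proofs use only the bounds $2/\ee\le\gamma\le0.97$.

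\begin{theorem}\label{main}
The thresholds for the consistency of MRP are as follows.
\begin{itemize}
\item[(i)] For $d=\mathrm{NNI}$, we have $\beta^*_d(n)\le9$ for all $n$.
\item[(ii)] For $d=\RF$, we have $\beta^*_d(n)=\frac12\log(\gamma n)+o(1)$. The median supertree has the same threshold, to within $o(1)$.
\item[(iii)] For $d=\mathrm{SPR}$ or $\mathrm{TBR}$ and large $n$, we have $\frac1{40}\log n\le\beta^*_d(n)\le5\log n$.
\end{itemize}
\end{theorem}

Steel and Rodrigo asked for a uniform threshold in the interval $(0,1)$. Since rescaling $d$ rescales $\beta$, we allow any finite value. Parts (ii) and (iii) give a negative answer on either reading. For NNI we do not decide whether $9$ can be replaced by a number below $1$.

For the RF metric, much more is true. Let $N_m(T)$ be the number of connected sets of $m$ interior edges of $T$, and put
$$\mu=\ee^{2\beta}-1,\qquad \Lambda(T)=\max_{n/10\le m\le n-3}\bigl(N_m(T)\,(2m+1)!!\bigr)^{1/m}.$$
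The term $m=n-3$, together with Proposition~\ref{subtrees} in the Appendix, shows that
\begin{equation}\label{range}
(2/\ee-o(1))\,n\le\Lambda(T)\le(\gamma+o(1))\,n
\end{equation}
for every tree on $n$ leaves. Caterpillars attain the lower bound, and suitable balanced trees attain the upper bound.

\begin{theorem}\label{allornothing}
Let $d=\RF$ and fix $\epsilon\in(0,1)$. There is a $c>0$ such that the following statements hold in the consensus case, for all large $n$ and every tree $T_0$ on $n$ taxa. Here $T$ denotes one input tree.
\begin{itemize}
\item[(i)] If $\mu\ge(1+\epsilon)\Lambda(T_0)$, then $\EE\,\RF(T,T_0)=O(1)$. Given three input trees, with probability $1-O(1/n)$ the tree $T_0$ is the unique MRP tree, median supertree and ML supertree.
\item[(ii)] If $0<\mu\le(1-\epsilon)\Lambda(T_0)$, then $\EE\,\RF(T,T_0)\ge n/6$. Moreover, there is a tree $T_1\ne T_0$ such that the distributions generated by $T_0$ and $T_1$ have variation distance at most $\ee^{-cn}$. Hence any method that is given $k$ input trees errs with probability at least $\frac12(1-k\ee^{-cn})$ under one of these two trees.
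\item[(iii)] If $0<\mu\le(1-\epsilon)\Lambda(T_0)$ and $T_0$ has a deep comb edge, then MRP and the median supertree are both misleading.
\end{itemize}
\end{theorem}

Sections~\ref{local} and~\ref{bias} describe what makes MRP succeed and what makes it fail. Section~\ref{rf} applies this to the RF metric, and Section~\ref{spr} to SPR and TBR.

\section{Statistical consistency of MRP when errors are local}\label{local}

For a tree $T$ on the leaf set of $T_0$, let $M(T)$ be the set of interior edges of $T_0$ whose splits are missing from $T$. For an interior edge $e$ of $T_0$, define
$$\xi_e(T)=\begin{cases}|C|+1&\text{if $e$ lies in the cluster $C$ of $M(T)$,}\\0&\text{if $e\notin M(T)$.}\end{cases}$$
The following inequality reduces the comparison of $T_0$ with all of its competitors to one condition for each edge.

\begin{proposition}\label{edgewise}
For any trees $T,T_0,T_1$ on the same leaf set, both
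$$L(T,T_1)-L(T,T_0)\quad\text{and}\quad\tfrac12\bigl(\RF(T,T_1)-\RF(T,T_0)\bigr)$$
are at least $\sum_{e\in M(T_1)}(1-\xi_e(T))$.
\end{proposition}

\begin{proof}
We first show that if $h$ splits of a tree $S$ are missing from a tree $S'$, then
\begin{equation}\label{lip}
l(\chi,S')\ge l(\chi,S)-h\quad\text{for every colouring }\chi.
\end{equation}
Take an optimal extension of $\chi$ to the vertices of $S'$, and consider in turn the clusters of the $h$ edges of $S'$ whose splits are not in $S$. If a cluster with $m$ edges is not monochromatic, give all its vertices the colour that is more common at the inner ends of its $m+3$ outgoing edges. This removes at least one change and adds at most $\lfloor(m+3)/2\rfloor$, a net increase of at most $m$. The result is an extension on the tree obtained by contracting the $h$ edges. Since $S$ refines that tree, (\ref{lip}) follows.

Now write $H=M(T_1)$ and $M=M(T)$. A split shared by $T$ and $T_0$ has score $1$ on $T_0$, and it has score at least $2$ on $T_1$ if its edge is in $H$. So the shared splits contribute at least $|H\setminus M|$ to $L(T,T_1)-L(T,T_0)$.

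The other splits of $T$ arise from resolving the vertices of $T_0/M$. A cluster $C$ of $M$ gives $|C|$ of them, and each such split $\sigma$ is constant on every branch at $C$. Let $Y$ contain one leaf from each branch. Then $l(\sigma,T_0)=l(\sigma|Y,T_0|Y)$ and $l(\sigma,T_1)\ge l(\sigma|Y,T_1|Y)$. The interior edges of $T_0|Y$ are the edges of $C$, and those outside $H$ give splits of $T_1|Y$. By (\ref{lip}), $l(\sigma,T_1)-l(\sigma,T_0)\ge-|C\cap H|$. Therefore
$$L(T,T_1)-L(T,T_0)\ge|H\setminus M|-\sum_C|C|\,|C\cap H|=\sum_{e\in H}(1-\xi_e(T)).$$

The second quantity in the proposition equals $|H\setminus M|-j$, where $j$ counts the splits that lie in $T$ and $T_1$ but not in $T_0$. These $j$ splits are compatible with each other, and with every split of $T_0$ whose edge is outside $H\cap M$. No compatible set of non-trivial splits is larger than $\Sigma(T_0)$, so $j\le|H\cap M|$. The quantity is thus at least $|H|-2|H\cap M|$. This suffices, as $\xi_e\ge2$ for $e\in M$.
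\end{proof}

\begin{theorem}\label{criterion}
Suppose that the input trees are independent, with arbitrary distributions, and that the covering property holds. Suppose also that for some $\eta>0$ we have $\EE\,\xi_e(T^{(i)})\le1-\eta$ for every $i$ and every interior edge $e$ of $T_0|X_i$. Then MRP and the median supertree are consistent.
\end{theorem}

\begin{proof}
Fix $T_1\neq T_0$. By Proposition~\ref{edgewise}, the expected contribution of $T^{(i)}$ to the score of $T_1$ exceeds its expected contribution to the score of $T_0$ by at least $\eta$ whenever $T_1|X_i\ne T_0|X_i$. Otherwise the two contributions are equal. The two trees differ on some quartet, so the first case occurs for a positive proportion of indices. The contributions are independent and bounded, and there are finitely many choices of $T_1$. The law of large numbers completes the proof.
\end{proof}

\begin{theorem}\label{nni}
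Under the covering property, MRP and the median supertree are consistent, for every $n$ and $T_0$, in each of the following settings:
\begin{itemize}
\item[(i)] the exponential model with $d=\mathrm{NNI}$ and $\beta_i\ge9$ for all $i$;
\item[(ii)] the multispecies coalescent with one lineage per species, when every internal branch of the species tree is at least $5$ coalescent units long.
\end{itemize}
If $X_i=X$ for all $i$, each method fails with probability at most $n\ee^{-ck}$, for an absolute constant $c>0$.
\end{theorem}

\begin{proof}
Consider one input tree $T$, and write $T_0$ for the true tree restricted to its leaves. We will find a random set $F\supseteq M(T)$ such that, for every edge $e$ and $m\ge1$,
\begin{equation}\label{tail}
\PP[e\text{ lies in a cluster of $F$ with $m$ edges}]\le4\,(0.081)^m.
\end{equation}
Then $\EE\,\xi_e\le4\sum_{m\ge1}(m+1)(0.081)^m<0.74$, and Theorem~\ref{criterion} applies. When $X_i=X$ for all $i$, Proposition~\ref{edgewise} shows that both methods succeed if $\sum_i\xi_e(T^{(i)})<k$ for every $e$. By (\ref{tail}) the summands have uniform exponential tails, so a Chernoff bound and a union over the edges give the last assertion.

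(i) We let edges keep their names under NNI moves. We claim that a tree with $m$ interior edges can be turned into at most $2^m64^r$ trees by $r$ moves. (Bounds of this kind are due to Sleator et al.\ (1992) and Li et al.\ (1996).) Moves at vertex-disjoint edges commute. Schedule the $r$ moves in rounds, each consisting of moves at pairwise vertex-disjoint edges, so that the sum of their round numbers is least. Every move after the first round is then at an edge that equals or meets an edge of the previous round, since otherwise it could be made earlier. The schedule is specified by $m$ bits for the edges of the first round and six bits for each move. One bit gives the outcome of the move, and five say which of the edges equal or adjacent to it are used in the next round. This proves the claim.

For each $T$ fix a shortest NNI path from $T_0$ to $T$, and let $F$ be the set of edges at which it makes a move. Every tree on the path refines $T_0/F$, so $M(T)\subseteq F$. A move in a cluster $C$ changes only the resolution of the corresponding vertex of $T_0/F$. Suppose that $C$ has $m$ edges and carries $r\ge m$ moves. Omitting these moves gives a tree $T^*$ with $d(T^*,T_0)\le d(T,T_0)-r$, so $\PP[T]\le\ee^{-\beta r}\PP[T^*]$. Given $C$, $r$ and $T^*$, there are at most $2^m64^r$ possibilities for $T$. Hence
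$$\PP[C\text{ is a cluster of }F]\le\sum_{r\ge m}2^m(64\ee^{-9})^r\le1.01\,(128\ee^{-9})^m.$$
With (\ref{animals}), this gives (\ref{tail}).

(ii) Assign to each interior edge of $T_0$ an internal branch of the rooted species tree that induces the same split. The split appears in $T$ if all lineages entering the branch coalesce within it. However many lineages enter, their coalescence time is dominated by $E_2+E_3+\cdots$, where the $E_j$ are independent exponentials with rates $\binom j2$. Since $\EE\exp(E_3+E_4+\cdots)=3$, this time exceeds $5$ with probability at most $3\ee^{-5}$ (Kingman, 1982). Exposing the branches from the leaves towards the root, we see that any $m$ given edges all lie in $M(T)$ with probability at most $(3\ee^{-5})^m$. Now (\ref{animals}) gives (\ref{tail}) with $F=M(T)$.
\end{proof}

This proves Theorem~\ref{main}(i). The upper bound in Theorem~\ref{main}(iii) also follows from Theorem~\ref{criterion}. A tree with at most $n$ leaves has at most $8n^3$ SPR or TBR neighbours. If $\beta_i\ge5\log n$, an input tree is therefore wrong with probability $O(n^{-2})$, and since $\xi_e\le n$ we get $\EE\,\xi_e=O(1/n)$.

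\section{The shape bias of MRP}\label{bias}

Pure noise is not neutral for MRP. It favours turning a comb edge into a cherry, by an amount that does not vanish on large trees.

\begin{proposition}\label{cherry}
Let $S$ have a comb edge, with the leaf $x$ and subtree $A$ at one end, and the leaf $y$ and subtree $B$ at the other. Let $S'$ be obtained by the NNI move at this edge that makes $\{x,y\}$ a cherry, and put $\Delta(\chi)=l(\chi,S)-l(\chi,S')$.
\begin{itemize}
\item[(i)] We have $|\Delta(\chi)|\le1$. Also $\Delta(\chi)=0$ if $\chi$ is constant on the union of three of $A$, $\{x\}$, $\{y\}$, $B$.
\item[(ii)] If the leaves independently receive colour $1$ with probability $p\in(0,\frac12]$, and colour $0$ otherwise, then $\EE_p\Delta\ge p^2(1-2p)^2/256$.
\item[(iii)] If $T$ is a uniformly random tree on the leaves of $S$, then $\EE[L(T,S)-L(T,S')]\ge c_0$, for an absolute constant $c_0>0$.
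\end{itemize}
\end{proposition}

\begin{proof}
The algorithm of Fitch (1971) assigns to each rooted subtree a non-empty subset of $\{0,1\}$. Joining the subtree to a vertex costs one extra change exactly when the colour of that vertex is outside this set. So $\Delta$ depends only on the sets of $A,x,y,B$. It equals $1$ if these are $\{i\},\{j\},\{j\},\{i\}$ with $i\ne j$. It equals $-1$ if they are $\{i\},\{i\},\{j\},\{j\}$ with $i\neq j$, and it equals $0$ otherwise. This gives (i).

Put $q=1-p$. For a rooted subtree let $u,v,t$ be the probabilities that its set is $\{0\}$, $\{1\}$, $\{0,1\}$, so a leaf has $(u,v,t)=(q,p,0)$. Then
$$\EE_p\Delta=p^2u_Au_B+q^2v_Av_B-pq(u_Av_B+v_Au_B)=(pu_A-qv_A)(pu_B-qv_B).$$
When two subtrees are joined,
$$u=u_1u_2+u_1t_2+t_1u_2,\quad v=v_1v_2+v_1t_2+t_1v_2,\quad t=u_1v_2+v_1u_2+t_1t_2.$$
We show by induction that $pu\ge qv$ and $t\le\frac12$, which imply $u\ge v$ and $u\ge\frac14$. For the inductive step, we have $t\le\frac12(1-t_1)(1-t_2)+t_1t_2\le\frac12$, and
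$$pu-qv\ge pu_1u_2-qv_1v_2\ge p(1-p/q)\,u_1u_2\ge p(q-p)/16.$$
The last bound applies to both $A$ and $B$, since neither is a leaf. This gives (ii).

For (iii), let $S$ have $\nu\ge6$ leaves. Writing double factorials as Gamma functions gives the beta-splitting formula of Aldous (1996),
$$\pi_\nu(s)=\kappa_\nu\int_0^1p^{s-3/2}q^{\nu-s-3/2}\,dp,\qquad\kappa_\nu=\frac{\Gamma(\nu-1)}{\sqrt\pi\,\Gamma(\nu-3/2)}\ge1.$$
Each split corresponds to two colourings, and $\Delta$ vanishes on trivial splits and constant colourings. Hence
$$\EE[L(T,S)-L(T,S')]=\kappa_\nu\int_0^{1/2}(pq)^{-3/2}\,\EE_p\Delta\,dp,$$
and (iii) follows from (ii).
\end{proof}

\section{An all-or-nothing transition for the Robinson--Foulds metric}\label{rf}

Throughout this section $d=\RF$. For a connected set $C$ of interior edges of a tree $S$, put
$$w(C)=\frac{(2|C|+1)!!}{\mu^{|C|}}.$$
The \emph{weight} of a set $F$ of interior edges is the product of $w(C)$ over its clusters. Let $Z(S)$ be the total weight of all such sets. The next proposition is a probabilistic reading of the generating function of Steel (1988), also used by Bryant and Steel (2009). It parallels the random-cluster representation of Fortuin and Kasteleyn (1972).

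\begin{proposition}\label{rep}
Choose a set $F$ of interior edges of $T_0$ with probability proportional to its weight, and let $T$ be a uniformly random binary refinement of $T_0/F$. Then:
\begin{itemize}
\item[(i)] $T$ follows the exponential model, $M(T)\subseteq F$, and the normalising sum $\sum_{T'}\ee^{-\beta\RF(T',T_0)}$ lies between $1$ and $Z(T_0)$;
\item[(ii)] a given set $C$ is a cluster of $F$ with probability at most $w(C)$;
\item[(iii)] the probability of an increasing event for $F$ does not decrease when $\mu$ decreases.
\end{itemize}
\end{proposition}

\begin{proof}
The weight of $F$ is $\mu^{-|F|}$ times the number of binary refinements of $T_0/F$. So the probability of $T$ is
$$\frac1{Z(T_0)}\sum_{F\supseteq M(T)}\mu^{-|F|}=\frac{(1+1/\mu)^{n-3}}{Z(T_0)}\,(1+\mu)^{-|M(T)|}.$$
As $\RF(T,T_0)=2|M(T)|$, this gives (i). Deleting the cluster $C$ is an injective operation that divides the weight by $w(C)$, which gives (ii).

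Given the other edges, the odds that $e\in F$ are
$$\frac{(2i+2j+3)!!}{\mu\,(2i+1)!!\,(2j+1)!!},$$
where $i$ and $j$ are the sizes of the clusters of $F\setminus\{e\}$ at the two ends of $e$ (zero if there is none). These odds are non-decreasing in $i$, $j$ and $1/\mu$. The stochastic comparison theorem of Holley (1974) now gives (iii).
\end{proof}

Call a connected set \emph{large} if it has at least $n/10$ edges, and \emph{small} otherwise.

\begin{proposition}\label{sums}
Fix $\epsilon>0$. Let $S$ have $\nu\le n$ leaves, and let $\mu\ge0.7n$.
\begin{itemize}
\item[(i)] For each edge $e$ and $j\in\{1,2\}$, the sum of $(|C|+1)w(C)$ over small sets $C\ni e$ with $|C|\ge j$ is $O(n^{-j})$. The sets $F$ with no large cluster have total weight $O(1)$.
\item[(ii)] Suppose also that $\mu\ge(1+\epsilon)\gamma\nu$, or that $\nu=n$ and $\mu\ge(1+\epsilon)\Lambda(S)$. Then the sum of $w(C)$ over all large $C$ is exponentially small in $n$, and $Z(S)=O(1)$.
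\end{itemize}
\end{proposition}

\begin{proof}
By the inequality of arithmetic and geometric means, $(2m+1)!!\le(m+2)^m$. By (\ref{animals}), the sets with $m$ edges contribute at most $4(m+1)(4(m+2)/\mu)^m$ to the sum in (i). For $m<n/10$ and large $n$ we have $4(m+2)/\mu\le0.6$. So the sum is at most
$$\mu^{-j}\sum_{m\ge j}4(m+1)(4m+8)^j(0.6)^{m-j}=O(n^{-j}).$$
Summing over $e$ shows that $\sum w(C)=O(1)$ over all small $C$. The sets $F$ with no large cluster have total weight at most $\prod(1+w(C))$ over small $C$, which is $O(1)$.

In (ii), the sets with $m\ge n/10$ edges have total weight $N_m(S)(2m+1)!!/\mu^m$. This is at most $2n^3(1+\epsilon)^{-m}$, by Proposition~\ref{subtrees}(ii) in the first case and by the definition of $\Lambda$ in the second. Finally, $Z(S)\le\prod_C(1+w(C))=O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{allornothing}]
(i) By (\ref{range}), we have $\mu\ge0.7n$. Propositions~\ref{rep} and~\ref{sums} show that, for every interior edge $e$,
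$$\PP[\xi_e>0]=O(1/n),\qquad\PP[\xi_e>2]=O(1/n^2).$$
The first bound gives $\EE\,\RF(T,T_0)=O(1)$. With three input trees, the two bounds show that $\sum_i\xi_e(T^{(i)})\le2$ for all $e$, except with probability $O(1/n)$. On this event, Proposition~\ref{edgewise} shows that $T_0$ is the unique MRP tree, and that every other tree has an RF score at least $2$ higher. By Proposition~\ref{rep}(i), the likelihood of any other tree is then at most $\ee^{-2\beta}Z(T_0)^3=O(1/n)$ times that of $T_0$.

(ii) We may assume that $\epsilon\le0.005$. Put $\mu_0=(1-\epsilon)\Lambda(T_0)$, so that $\mu_0\ge0.73n$ by (\ref{range}). At $\mu=\mu_0$, the definition of $\Lambda$ gives
\begin{equation}\label{big}
Z(T_0)\ge(1-\epsilon)^{-n/10}.
\end{equation}
By Proposition~\ref{sums}(i), $F$ then has a large cluster except with exponentially small probability. By Proposition~\ref{rep}(iii), the same holds for all $\mu\le\mu_0$. Given $F$, each edge of a cluster with $m$ edges has its split restored in $T$ with probability at most $\pi_{m+3}(2)=1/(2m+1)$. Hence $\EE\,\RF(T,T_0)\ge(1-o(1))n/5$.

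Call an edge of an $n$-leaf tree \emph{central} if each of its sides has at least $n/4$ leaves. Cutting at a central edge $e$ gives two trees $S'$ and $S''$, each with $e$ as a pendant edge and with at most $3n/4+1$ leaves. Since $\gamma\le0.97$, we have $0.73n\ge1.003\,\gamma\,(3n/4+1)$ for large $n$. By Proposition~\ref{sums}(ii), at $\mu=\mu_0$ and in any $n$-leaf tree,
\begin{equation}\label{cut}
\text{the sets $F$ that omit a central edge $e$ have total weight }Z(S')Z(S'')=O(1).
\end{equation}
Combining (\ref{big}), (\ref{cut}) and Proposition~\ref{rep}(iii), we obtain a $c_1>0$ such that
\begin{equation}\label{lost}
\PP[e\notin F]\le\ee^{-c_1n}\quad\text{for every central edge $e$ of $T_0$ and all }\mu\le\mu_0.
\end{equation}

Choose a vertex of $T_0$ whose three branches each have at most $n/2$ leaves. Let $e$ be the edge leading into the largest branch, which has $h\in[n/3,n/2]$ leaves. Let this branch divide into leaf sets $A_1,A_2$, and let $A_3,A_4$ be the other two branches, with $|A_1|\ge|A_2|$ and $|A_3|\ge|A_4|$. Let $T_1$ be obtained by the NNI move at $e$ that creates the split $A_1\cup A_4\,|\,A_2\cup A_3$. Then
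$$|A_1|+|A_4|\le h+\frac{n-h}2\le\frac{3n}4,\qquad|A_2|+|A_3|\le\frac h2+h\le\frac{3n}4,$$
so $e$ is central in both trees.

A set $F$ that contains $e$ has the same weight in both trees, and satisfies $T_0/F=T_1/F$. In particular, by (\ref{big}) and (\ref{cut}), $Z(T_1)$ is also exponentially large at $\mu_0$. So (\ref{lost}) holds for $e$ in $T_1$ too, after reducing $c_1$ if necessary. Conditional on $e\in F$, the two trees generate the same distribution. The variation distance is therefore at most $\ee^{-c_1n}$ for one input tree, and at most $k\ee^{-c_1n}$ for $k$ input trees.

(iii) Let $e$ be a deep comb edge, with $A,x,y,B$ as in Proposition~\ref{cherry}. Now let $T_1$ be the NNI neighbour at $e$ in which $\{x,y\}$ is a cherry. The edge $e$ and the edges leading to $A$ and $B$ are central. By (\ref{lost}), all three lie in $F$ except with probability $3\ee^{-c_1n}$. Condition on such a set $F$, and let $C$ be the cluster containing them. Shrink each branch at $C$ to a leaf. This turns $T_0$ and $T_1$ into trees $S$ and $S'$ on $\nu=|C|+3\ge6$ leaves, related as in Proposition~\ref{cherry}. The resolution of $C$ in $T$ is a uniformly random tree on these leaves.

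A split of $T$ that comes from this resolution is constant on each branch, so it has the same score on $T_0$ and $T_1$ as on $S$ and $S'$, respectively. Any other split of $T$ has one side within a single branch. By Proposition~\ref{cherry}(i), it has equal scores on $T_0$ and $T_1$. Parts (i) and (iii) of that proposition now give
$$\EE[L(T,T_0)-L(T,T_1)]\ge c_0(1-3\ee^{-c_1n})-3n\ee^{-c_1n}>0.$$

Under the same conditioning, $T$ has the cherry $\{x,y\}$ with probability $\pi_\nu(2)=1/(2\nu-5)$. It has the split of $e$ with probability at most $\pi_\nu(3)\le\frac35\pi_\nu(2)$. Hence
$$\EE[\RF(T,T_0)-\RF(T,T_1)]\ge\frac{2}{5n}(1-3\ee^{-c_1n})-6\ee^{-c_1n}>0.$$
By the law of large numbers, both methods prefer $T_1$ to $T_0$ with probability tending to $1$ as $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(ii)]
Fix a small $\epsilon>0$. Suppose that $\ee^{2\beta_i}-1\ge(1+\epsilon)\gamma n$ for all $i$. Propositions~\ref{rep} and~\ref{sums}, applied to each $T_0|X_i$, give $\EE\,\xi_e(T^{(i)})=O(1/n)$. So both methods are consistent for large $n$, by Theorem~\ref{criterion}.

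Conversely, Proposition~\ref{subtrees}(iii) provides a tree $T_0$ with a deep comb edge and $\Lambda(T_0)\ge(1-\epsilon)\gamma n$. By Theorem~\ref{allornothing}(iii), both methods are misleading for this tree whenever $\mu\le(1-\epsilon)^2\gamma n$.
\end{proof}

\section{Statistical inconsistency of MRP for the SPR and TBR metrics}\label{spr}

We have no cluster representation for these metrics. Instead we use the fact that one rearrangement changes the probability of a tree by a factor of at most $\ee^\beta$. The following result completes the proof of Theorem~\ref{main}.

\begin{theorem}\label{sprthm}
Let $d=\mathrm{SPR}$ or $\mathrm{TBR}$, let $T_0$ be a caterpillar on $n$ taxa, and let $0\le\beta\le\frac1{40}\log n$. If $n$ is sufficiently large, then MRP is misleading in the consensus case.
\end{theorem}

\begin{proof}
Put $\lambda=\ee^\beta\le n^{0.025}$. Then $\PP[T]\le\lambda\PP[T']$ whenever $T$ and $T'$ differ by one SPR move. Number the leaves $1,\dots,n$ along $T_0$. Form $T_1$ by turning $\{3,4\},\{5,6\},\dots$ into cherries, one after another. This uses $\lfloor(n-4)/2\rfloor\ge n/3$ NNI moves, each at a comb edge. Let $\Delta(\chi)=l(\chi,T_0)-l(\chi,T_1)$. Adding the bounds of Proposition~\ref{cherry}(ii) for these moves gives
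$$\EE_p\Delta\ge n\phi(p),\qquad\phi(p)=p^2(1-2p)^2/768\qquad(0<p\le\tfrac12).$$
It suffices to prove that $\EE\sum_{\sigma\in\Sigma(T)}\Delta(\sigma)>0$ for an input tree $T$.

Let $s(\sigma)$ be the size of the smaller side of $\sigma$. Call $\sigma$ \emph{medium} if $n/10\le s(\sigma)\le2n/5$, and \emph{minor} if $s(\sigma)\le n^{0.9}$. Let $K(T)$ be the number of medium splits of $T$, and put $R(T)=\sum_{\sigma\in\Sigma(T)}s(\sigma)/n$.

\medskip\noindent
\emph{Step 1: the splits of $T$ score almost like random splits.}
Call $T$ \emph{bad} if one of its splits has $\Delta(\sigma)<n\phi(s(\sigma)/n)-n^{0.86}$. We show that $\PP[T\text{ is bad}]=o(n^{-2})$.

Let $U$ be the uniform distribution on trees. Under $U$, conditional on the shape of the tree, the smaller side of a given edge is a uniformly random set of its size $s$. Such a set is obtained from the independent colouring with $p=s/n$ by conditioning on an event of probability at least $1/(n+1)$. Recolouring one leaf changes $\Delta$ by at most $2$. So the bounded differences inequality (McDiarmid, 1989) gives
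$$U[\text{bad}]\le n(n+1)\exp(-n^{0.72}/2).$$

We now compare $\PP$ with $U$. (The exponent $2/3$ underlying this comparison appears in Atkins and McDiarmid (2019).) Any even set of leaves of a tree can be paired by vertex-disjoint paths in exactly one way, using the edges that have an odd number of these leaves on each side. Let $J(T)$ be the largest $j$ such that some set of $2j$ leaves has the same pairing in $T$ and $T_0$. Under $U$ the pairing of a given set is uniform, so
$$U[J\ge j]\le\binom n{2j}\Big/(2j-1)!!\le(3n^2/j^3)^j.$$
By Allen and Steel (2001), $T$ and $T_0$ have an agreement forest with $d_{\rm TBR}(T,T_0)+1\le d(T,T_0)+1$ parts. That is, the leaves can be partitioned into this many sets, which span vertex-disjoint subtrees in each tree and induce the same topology in both. A part with $a$ leaves supplies $\lfloor a/2\rfloor$ common pairs. As $d(T,T_0)\le n-3$, we get $0\le n-1-d(T,T_0)\le2J(T)$. Since $\PP[T]$ is proportional to $\lambda^{n-1-d(T,T_0)}$, it follows that $\PP[T]\le\lambda^{2J(T)}U[T]$. Therefore
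$$\PP[\text{bad}]\le\lambda^{2n^{0.7}}U[\text{bad}]+\sum_{j\ge n^{0.7}}(3\lambda^2n^2/j^3)^j=o(n^{-2}).$$

\medskip\noindent
\emph{Step 2: medium splits are common.}
We show that $K\ge1$ and $\EE R\le21\lambda\,\EE K$.

A \emph{block} is a pendant subtree with more than $n/10$ leaves whose two maximal proper subtrees each have at most $n/10$ leaves. A block has at most $n/5$ leaves. Two sides of edges are nested, disjoint, or cover all the leaves, so distinct blocks are disjoint, and a tree has at most ten of them. Every side of an edge with more than $n/10$ leaves contains a block. The edge of a block is medium, so $K\ge1$.

Let $\sigma$ be a split of $T$ that is not medium. If $s(\sigma)<n/10$, prune a block from its larger side and regraft it within its smaller side. If $s(\sigma)>2n/5$, move a block from the smaller side to the larger. In either case $\sigma$ becomes a medium split $\sigma'$ of the new tree $T'$, and there are at least $s(\sigma)$ choices of regrafting edge. Conversely, $(T,\sigma)$ can be recovered from $(T',\sigma')$ by naming one of at most ten blocks of $T'$ and one of at most $2n$ edges. Since $\PP[T]\le\lambda\PP[T']$, double counting gives
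$$\EE\sum_{\sigma\text{ not medium}}s(\sigma)\le20n\lambda\,\EE K.$$
The medium splits contribute at most $K$ to $R$, and the claim follows.

\medskip\noindent
\emph{Step 3: minor splits do little harm.}
Let $Y$ be the smaller side of a minor split $\sigma$. The paths in $T_0$ from $i$ to $i+1$, for those $i<n$ with $i\in Y$ and $i+1\notin Y$, are disjoint, and each must carry a change. Also $l(\sigma,T_1)\le|Y|$. Hence
$$-\Delta(\sigma)\le\#\{i<n:\ i,i+1\in Y\}+\mathbf 1[n\in Y].$$
Exchanging two leaf labels takes at most two SPR moves, so it changes the probability of a tree by a factor of at most $\lambda^2$. Thus, for any $j\ne i$, the expected number of minor splits with $i,i+1\in Y$ is at most $\lambda^2$ times the expected number with $i,j\in Y$. Averaging over $j$ and summing over $i$ bounds the expected total of the first term by
$$\lambda^2\,\EE\sum_{\sigma\text{ minor}}s(\sigma)^2/n\le\lambda^2n^{0.9}\,\EE R.$$
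Exchanging $n$ with a uniformly chosen leaf bounds that of the second term by $\lambda^2\EE R$. So the minor splits contribute at least $-2n^{0.95}\,\EE R$ in expectation.

\medskip
Finally, let $c_2>0$ be the minimum of $\phi$ on $[\frac1{10},\frac25]$. At most $n^{0.1}R$ splits of $T$ are not minor. If $T$ is not bad, these contribute at least $c_2nK-n^{0.96}R$. If $T$ is bad, this bound fails by at most $O(n^2)$. Combining the three steps,
$$\EE\sum_{\sigma\in\Sigma(T)}\Delta(\sigma)\ge c_2n\,\EE K-3n^{0.96}\,\EE R-o(1)\ge(c_2n-63n^{0.985})\,\EE K-o(1),$$
which is positive for large $n$.
\end{proof}

\section{Technical remarks}

\noindent\emph{The number of trees needed for fixed $\beta$.}
When $d=\RF$ and $\beta$ does not grow with $n$, the exponent in Theorem~\ref{allornothing}(ii) can be made explicit. For a tree $S$ with $\nu$ leaves,
$$Z(S)=\mu^{3-\nu}\,b(\nu)\sum_{j\ge0}\mu^jE_j,$$
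where $E_j$ is the expected number of $j$-subsets of $\Sigma(S)$ contained in a uniformly random tree. We have $E_0=1$ and
$$E_j\le\binom{\nu-3}j\frac{b(\nu-j)}{b(\nu)}\le\frac1{2^jj!}$$
(de Jong et al., 2016, proof of Theorem 3.6). So the sum over $j$ lies between $1$ and $\ee^{\mu/2}$. For an edge $e$ of $T_0$ with $s$ leaves on one side, it follows that
$$\PP[e\notin F]=Z(S')Z(S'')/Z(T_0)\le\mu\ee^\mu\pi_n(s).$$
The variation distance in Theorem~\ref{allornothing}(ii) is therefore at most $\mu\ee^\mu\pi_n(\lceil n/4\rceil)=(3^{3/4}/4+o(1))^n$. Consequently, for every fixed $\beta$ and large $n$, each tree has a neighbour from which $1.75^n$ input trees cannot reliably distinguish it.

\medskip
\noindent\emph{Quartet methods.}
Not every simple method is misleading below the RF threshold. Take four taxa. If $T_0/F$ resolves them, then $T$ displays the true quartet. If it does not, they lie in four different branches at one vertex, and the three quartets are equally likely. So the true quartet is more probable than each alternative, by a margin of at least $\PP[F=\emptyset]>0$. Hence, under the covering property, maximising the number of shared quartets (the criterion of ASTRAL; Mirarab et al., 2014) is consistent whenever $\inf_i\beta_i>0$. Symmetric quartet errors of this type are considered by Shekhar et al.\ (2018). Theorem~\ref{allornothing}(ii) applies to this method as it does to any other.

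\medskip
\noindent\emph{Six taxa.}
For $\nu=6$, the integral in the proof of Proposition~\ref{cherry} gives an expected score difference of $2/35$ in favour of the tree with three cherries. Thus the two shapes in the six-taxon example of Steel and Rodrigo (arXiv version) should be interchanged. Their conclusion is unaffected.

\section{Discussion}

Consistency is often taken as a reason to prefer one supertree method to another. Under the RF exponential model on large trees, it is a poor guide. Where MRP is inconsistent, ML needs exponentially many input trees, and where ML is practicable, MRP needs only three. This is so apart from a window of $\beta$ whose width tends to zero.

The transition also limits the model as a description of phylogenetic error. Outside that window, an input tree loses on average either a bounded number of true splits or at least $n/12$ of them. No value of $\beta$ there produces a large tree with, say, one per cent of its splits wrong. A comparable degeneracy is known for exponential random graph models (Chatterjee and Diaconis, 2013). In the NNI model with $\beta\ge9$, by contrast, errors form small clusters at any size of tree, and a logarithmic number of input trees suffices.

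Our results suggest that the reliability of MRP depends on how far errors spread. Theorem~\ref{criterion} tolerates a constant rate of local errors, whatever their source. Errors that scatter distant taxa act like random splits, and Proposition~\ref{cherry} shows that these push MRP towards extra cherries.

Several questions remain. We have not optimised the constants for NNI and the coalescent, nor determined the coefficient of $\log n$ for SPR and TBR. We also do not know whether, for those two metrics and fixed $\beta$, ML succeeds with polynomially many input trees. If it does, they would provide a setting in which likelihood has a practical advantage over MRP on large trees.

\section{Appendix: Counting the subtrees of a binary tree}

Here we prove the facts about $\gamma$ and $N_m$ that were used above. Quadratic recurrences for the subtrees of complete binary trees go back to Aho and Sloane (1973), and Sz\'ekely and Wang (2007) identified the binary trees with the most subtrees. The weighted bound that we need follows from a short convexity argument.

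\begin{proposition}\label{subtrees}
\mbox{}
\begin{itemize}
\item[(i)] The limit defining $\Phi$ exists, and $2/\ee\le\gamma\le0.97$.
\item[(ii)] For every tree $S$ with $\nu$ leaves and every $m\ge1$,
$$N_m(S)\,(2m+1)!!\le2\nu^3(\gamma\nu)^m.$$
\item[(iii)] For every $\gamma'<\gamma$ and all large $n$, some tree $S$ with $n$ leaves has a deep comb edge and satisfies $\Lambda(S)\ge\gamma'n$.
\end{itemize}
\end{proposition}

\begin{proof}
Fix $z>0$, let $f(g)=g^2+z$, and let $f^j$ denote its $j$th iterate. For $g>0$ the sequence $2^{-j}\log f^j(g)$ increases. It is bounded above, since $f(g)+z+1\le(g+z+1)^2$. Its limit $G(g)$ satisfies
$$G(g)\ge\max(\log g,0),\qquad G(g^2+z)=2G(g),\qquad G(z)=\Phi(z).$$
Each $f^j$ is a polynomial with non-negative coefficients, so $G$ is a convex function of $\log g$. Hence
\begin{equation}\label{convex}
G(z+gg')=2G(\sqrt{gg'})\le G(g)+G(g').
\end{equation}

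(i) The lower bound follows from $\Phi(\ee)\ge1$. For the upper bound take $g=z+z^2$. Its iterates increase, so
$$2\Phi(z)=G(g)=\log g+\sum_{j\ge0}2^{-j-1}\log\Bigl(1+\frac z{f^j(g)^2}\Bigr)\le\log\Bigl(g+\frac zg\Bigr).$$
Now $g+z/g=1+z^2+z^2/(1+z)\le1+z/4+5z^2/4$. Expanding the exponential to fourth order, and using $z^4\ge3z^3-9z^2/4$, gives
$$\ee^{0.97z}-(1+z/4+5z^2/4)\ge z\,(0.72-0.863z+0.262z^2)>0.$$
So $2\Phi(z)\le0.97z$.

(ii) Root $S$ at a leaf. Put $g_v=z$ at every other leaf $v$, and $g_v=z+g_{v_1}g_{v_2}$ at an interior vertex $v$ with children $v_1,v_2$. By induction, $g_v-z$ is the sum of $z^{m+2}$ over the subtrees that consist of interior vertices and have top vertex $v$, where $m\ge0$ is the number of edges of the subtree. By (\ref{convex}) and induction, $\log g_v\le G(g_v)\le\nu\Phi(z)\le\gamma\nu z/2$. Therefore
$$N_m(S)\,z^{m+2}\le\nu\,\ee^{\gamma\nu z/2}.$$
Take $z=2m/(\gamma\nu)$. Stirling's formula gives $(2m+1)!!\le\sqrt2\,(2m+1)(2m/\ee)^m$, and the bound follows.

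(iii) We may assume that $\gamma'\ge0.7$. Choose $z$, $j$ and $\eta>0$ such that
$$2^{-j}\log f^j(z)\ge\gamma'z/2+2\eta.$$
Let $S$ have a comb edge whose two subtrees have $\lfloor n/2\rfloor-1$ and $\lceil n/2\rceil-1$ leaves. Build each of these by joining, in any manner, complete binary trees of depth $j$ and fewer than $2^j$ further leaves. The top vertex of a complete tree of depth $j$ has $g_v=f^j(z)$, and always $g_v\ge g_{v_1}g_{v_2}$. Rooting $S$ at one of the two leaves attached to the comb edge, we obtain
$$\sum_{m\ge1}N_m(S)z^m\ge\exp\bigl(n(\gamma'z/2+2\eta)-O(1)\bigr).$$
For large $n$, some $m$ therefore has $N_m(S)z^m\ge\exp(n(\gamma'z/2+\eta))$. Put $\mu=\gamma'n$. We have $(2m+1)!!\ge(2m/\ee)^m$, and $(m/(\ee y))^m\ge\ee^{-y}$ for every $y>0$. Taking $y=\mu z/2$ gives
$$\frac{N_m(S)\,(2m+1)!!}{\mu^m}\ge N_m(S)\,z^m\,\ee^{-\mu z/2}\ge\ee^{\eta n}.$$
Proposition~\ref{sums}(i), whose proof does not use this Appendix, forces $m\ge n/10$. Hence $\Lambda(S)\ge\mu=\gamma'n$.
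\end{proof}

\end{document}
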